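\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mac}{\ensuremath{\mathbf{MAC}}}
\newcommand{\ite}[3]{(#1\,?\,#2:#3)}
\newcommand{\cond}[2]{(#1\mid #2)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\mIn}{\mathsf{in}}
\newcommand{\mOut}{\mathsf{out}}
\newcommand{\sStart}{\mathsf{start}}
\newcommand{\sEnd}{\mathsf{end}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\done}{\mathsf{done}}

\title{Comparing prior likelihoods in the modal aleatoric calculus: undecidability for agents with a common prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Comparing Likelihoods in the Modal Aleatoric Calculus}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether one formula of the modal aleatoric calculus is always at most as likely as another.
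Over unconstrained models, and over models of introspective belief, it is in EXPSPACE and is coNEXP-hard.
If two agents have a common prior, and a third modality evaluates formulae under that prior, it is undecidable, even with one variable, modal depth two and no conditioning.
This rests on a theorem of probability theory: no algorithm decides whether an integer polynomial $p$, of degree below a fixed bound, satisfies $\Ex\,p(X,Y)\le0$ whenever $X$ and $Y$ are two conditional probabilities of the same event.
With conditioning and more variables, the supremum of a formula over common prior models cannot even be approximated.
As an application, it is undecidable whether full disclosure is optimal in private Bayesian persuasion with two receivers, a binary state and a polynomial payoff.
\end{abstract}

\section{Introduction}

This paper asks how much of the reasoning of Bayesian agents can be mechanised.
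French, Gozzard and Reynolds \cite{FGR} introduced the {\em modal aleatoric calculus} (\mac), in which a formula describes a sampling experiment and takes the chance of success as its value.
They gave axioms for showing that two formulae are equally likely.
To choose between two bets or policies one needs to know which is {\em more} likely, and we call this the {\em comparison problem}.

The answer depends on where the beliefs come from.
If they are unconstrained, or merely introspective, comparison is decidable, although coNEXP-hard (Theorem~\ref{thm:free}).
If they arise by conditioning a common prior, and the language has a modality for that prior, it is undecidable, and no effective calculus derives exactly the valid comparisons (Corollary~\ref{cor:mac}).
The conditional expectation operator then rules out approximate answers too (Theorem~\ref{thm:gap}).

Our main result, Theorem~\ref{thm:main}, finds undecidability in the simplest setting in which agents can disagree.
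There is one event, there are two agents with a common prior, and we ask for the largest prior expectation of a polynomial in their two opinions of that event.
No beliefs about beliefs are involved.

\section{Related Work}

Logics with Boolean formulae about probabilities are well behaved.
The logic of Fagin and Halpern \cite{FH} is PSPACE-complete over unconstrained structures, and Halpern \cite{Halpern} gave a complete axiomatisation of the common prior assumption in a language of this kind.
Kozhemiachenko and Sedl\'ar \cite{KS} prove PSPACE-completeness for a many-valued modal logic of probability over finitely branching frames.
French and Smoker \cite{FS} use comparisons of aleatoric formulae as axioms of knowledge bases, and study the consistency of a restricted class of these.

Two conditional probabilities of one event are called {\em coherent}.
Dawid, DeGroot and Mortera \cite{DDM} studied their joint laws.
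Burdzy and Pitman \cite{BP} discuss the general problem of maximising the expectation of a given function over these laws.
Arieli et al.\ \cite{ABST} characterise the laws by the absence of profitable trades, solve particular cases of the problem, and exhibit extreme laws with infinite support.
Cichomski and Os\k{e}kowski \cite{CO} use interval maps to construct extreme laws without atoms.
We show that the general problem has no exact algorithmic solution.
Our upper bounds on expectations use bets, which is the standard duality in this literature \cite{ABST}.

The nearest undecidability theorem in form is that of Hatami and Norin \cite{HN}, for linear inequalities between graph homomorphism densities.
Our reductions start from counter machines \cite{Minsky}.
Kurganskyy, Potapov and Sancho-Caparrini \cite{KPS} simulated such machines by piecewise algebraic maps of one real variable, and Chodil and Ku\v{c}era \cite{CK} encoded counters by probabilities in a temporal logic.
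The additional difficulty here is that a single expectation can enforce no step of a computation exactly.

\section{Syntax and Semantics}

\subsection{Syntax}
We recall the language of \cite{FGR}. For variables $z$ and agents $i$, the formulae are
$$\alpha ::= z \mid \top \mid \bot \mid \ite{\alpha}{\alpha}{\alpha} \mid \cond{\alpha}{\alpha}_i.$$
The agents include $a$, $b$ and an {\em observer} $o$.
A formula has {\em no conditioning} if all its modal subformulae have the form $\cond{\alpha}{\top}_i$.

\subsection{Semantics}

\begin{definition}
A {\em model} $P=(W,\pi,f)$ gives each world $w\in W$ a number $f_w(z)\in[0,1]$ for every variable, and a discrete distribution $\pi_i(w)$ on $W$ for every agent.
The empty distribution, of total mass $0$, is allowed.
We put $P_w(\top)=1$, $P_w(\bot)=0$, $P_w(z)=f_w(z)$ and
\begin{align*}
P_w(\ite{\alpha}{\beta}{\gamma})&=P_w(\alpha)P_w(\beta)+(1-P_w(\alpha))P_w(\gamma),\\
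P_w(\cond{\alpha}{\beta}_i)&=\frac{\sum_u\pi_i(w,u)P_u(\alpha)P_u(\beta)}{\sum_u\pi_i(w,u)P_u(\beta)},
\end{align*}
where the quotient is $1$ if its denominator vanishes.
The comparison $\alpha\preceq\beta$ is {\em valid} over a class of models if $P_w(\alpha)\le P_w(\beta)$ at every world of every model in the class.
\end{definition}

\begin{definition}
A {\em belief model} is a model in which $\pi_i(w,u)>0$ implies $\pi_i(u)=\pi_i(w)$, and $\pi_o(w)$ is the same probability distribution $\mu$ at every world.
It is a {\em common prior model} if also $\sum_w\mu(w)\pi_i(w,u)=\mu(u)$ for all $i$ and $u$.
\end{definition}

The last equation is a standard form of the common prior assumption \cite{Samet}.
In a common prior model, partition the support of $\mu$ into {\em $i$-cells} according to the value of $\pi_i$.
For $w,u$ in a cell $K$ the equation reads $\mu(u)=\mu(K)\pi_i(w,u)$, so $\pi_i(w)$ is $\mu$ conditioned on $K$.
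Conversely, conditioning a positive distribution on one partition per agent, trivial for $o$, gives a common prior model.

\begin{definition}
Random variables $(X,Y)$ form a {\em coherent pair} if $X=\Pr(A\mid\mathcal G)$ and $Y=\Pr(A\mid\mathcal H)$ for an event $A$ and two $\sigma$-fields $\mathcal G,\mathcal H$ on some probability space.
Its {\em prior} is $\Pr(A)$. It is {\em finite} if the space is finite.
\end{definition}

\paragraph{Abbreviations:}
As in \cite{FGR}, $\alpha\land\beta=\ite{\alpha}{\beta}{\bot}$, $\alpha\lor\beta=\ite{\alpha}{\top}{\beta}$, $\lnot\alpha=\ite{\alpha}{\bot}{\top}$ and $E_i\alpha=\cond{\alpha}{\top}_i$.
Conjunction multiplies values, and we often write it as a product.
The formula $\bar E_i\alpha=E_i\alpha\land\lnot E_i\bot$ has value $\sum_u\pi_i(w,u)P_u(\alpha)$, even when $\pi_i(w)$ is empty.
An {\em expression} is a linear combination of formulae, with integer coefficients written in binary.
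Values, products and $\bar E_i$ extend to expressions by linearity.

\begin{lemma}\label{lem:sum}
From an expression $F$ and a formula $\chi$ one can compute in polynomial time formulae $\alpha,\beta$ and an integer $K$ such that, at every world,
$$P_w(\alpha)-P_w(\beta)=\lambda^KP_w(F),\qquad\text{where }\lambda=P_w(\chi)(1-P_w(\chi)).$$
They are built from $\chi$, $\top$, $\bot$ and the formulae of $F$ by if-then-else alone.
\end{lemma}
\begin{proof}
We use von Neumann's device for unbiasing a coin.
The formula $\phi\oplus\psi=\ite{\chi}{\ite{\chi}{\bot}{\phi}}{\ite{\chi}{\psi}{\bot}}$ has value $\lambda(P_w(\phi)+P_w(\psi))$.
Write $F$ as a difference of two sums of terms $2^j\phi$, with $j\le J$.
Conjoining $\phi$ with $j$ copies of $\top\oplus\top$ and $J-j$ copies of $\top\oplus\bot$ gives the value $\lambda^J2^jP_w(\phi)$.
Pad both lists with $\bot$ to a common length $2^d$, and combine each by a complete binary tree of $\oplus$. Then $K=J+d$.\qed
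\end{proof}

\subsection{Example}
In a common prior model, draw a world $w$ from $\mu$, toss a coin of bias $f_w(z)$, and let $A$ be the event of heads.
The values of $E_az$ and $E_bz$ at $w$ form a coherent pair $(X,Y)$, and $E_o((E_az)^j(E_bz)^k)$ has value $\Ex X^jY^k$.
For instance, $E_o(E_az\land E_az)\preceq E_oz$ is valid over common prior models, because $\Ex X^2\le\Ex X=\Pr(A)$.
It fails over belief models.

A {\em ladder} is a common prior model with worlds $w_0,\dots,w_m$ of positive weight, in which $\{w_0,w_1\},\{w_1,w_2\},\dots$ are alternately cells of $a$ and of $b$.
The two remaining cells are singletons.
With weights $\frac14,\frac14,\frac12$, and $z$ true only at $w_1$, the pair $(X,Y)$ takes the values $(\frac12,0)$, $(\frac12,\frac13)$ and $(0,\frac13)$.
A ladder thus traces a path of alternately vertical and horizontal steps in the unit square.
We will make such paths compute.

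\section{Comparison without a common prior}

We begin with the decidable case, which includes the unconstrained semantics of \cite{FGR}.

\begin{lemma}\label{lem:small}
If a comparison of length $\ell$ fails in a model, it fails in one with $2^{O(\ell\log\ell)}$ worlds. The same holds for belief models.
\end{lemma}
\begin{proof}
Only $o$ and the agents mentioned matter.
For each nonempty distribution $\nu$ of the model, consider its expectations of $\gamma\land\delta$ and $\delta$, for all subformulae $\cond{\gamma}{\delta}_i$.
By Carath\'eodory's theorem, some distribution $\nu'$ on at most $2\ell+1$ points of the support of $\nu$ has the same expectations.
Replace every occurrence of $\nu$ by $\nu'$. By induction, no subformula changes value.

Now keep only the worlds within $\ell$ steps of the refuting world, and add a world $*$.
Replace each distribution whose support has not been wholly kept by the point mass at $*$.
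Give $*$ that point mass for every agent, except that in a belief model $\pi_o$ remains constant.
Values at the refuting world are unchanged.
Both steps treat equal distributions alike, so they preserve belief models.\qed
\end{proof}

For the lower bound we use {\em succinct equations}.
The input consists of Boolean formulae $M,T$ in variables $x_1,\dots,x_{2n}$, where $n\ge2$.
Read an assignment as a pair $(i,j)$, with $i\in\{0,1\}^n$ and $j=\sum_{k<n}2^kx_{n+1+k}$.
The question is whether there are $s_i\in\{0,1\}$ such that
$$d_j:=\sum_i\bigl(s_iM(i,j)-T(i,j)\bigr)=0\quad\text{for all }j.$$
This is NEXP-hard, by reduction from tiling an exponential square with a prescribed initial segment \cite{Boas}.
Take an unknown for each position and tile.
Require one tile at each position, and require the prescribed tiles.
For each inner edge and colour, require that the number of tiles showing that colour on one side, plus the number not showing it on the other, is $1$.
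The coefficients are $0$ or $1$ and are described by small formulae.

\begin{lemma}\label{lem:hard}
From $M,T$ one can compute in polynomial time an expression $F$, with no conditioning, as follows.
If the equations are solvable, $F$ is positive at some world of a belief model.
Otherwise $F$ is nowhere positive in any model.
\end{lemma}
\begin{proof}
Let $\ell\ge n$ be the input length, which we may suppose large.
Label each node of the complete binary tree of depth $2n$ with values in $[0,1]$ for the variables $x_1,\dots,x_{2n},s,y,r,t_0,\dots,t_{2n-1}$.
Put $\omega=\bigwedge_{k<n}\ite{x_{n+1+k}}{t_{n+k}}{\top}$, and impose the following equations.
\begin{itemize}
\item At the root, $2y=1$.
\item Between a node of depth $k$ and its child $c\in\{0,1\}$, whose values are primed:
$x'_{k+1}=c$; $x'_l=x_l$ for $l\le k$; $s'=s$ if $k\ge n$; and $y'=y+(2c-1)(2r-1)$.
\item At a leaf: $s(1-s)=0$, $2t_0=1$, $t_{l+1}=t_l^2$ and $2y-1=(sM-T)\omega$.
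\end{itemize}
In a solution, the leaf $(i,j)$ has $s=s_i\in\{0,1\}$ and $\omega=\rho^j$, where $\rho=2^{-2^n}$.
Each inner value of $y$ is the mean of those of the children.
The root equation therefore says $\sum_jd_j\rho^j=0$.
As the $d_j$ are integers with $|d_j|\le2^n$, either they all vanish or
\begin{equation}\label{eq:gap}
\Bigl|\sum_jd_j\rho^j\Bigr|\ge\rho^{2^n}=2^{-4^n}.
\end{equation}

Let $F_{2n}$ be the sum of the squared residuals of the leaf equations.
Let $e_{k,c}(w,u)$ be the corresponding sum for the edge equations, with parent values read at $w$ and child values at $u$.
Take a new variable $h$, let the agent $i_k$ alternate between $a$ and $b$, and put
\begin{align*}
F_k(w)={}&\bigl(2P_w(\bar E_{i_k}h)-1\bigr)^2\\
&+\sum_u\pi_{i_k}(w,u)\bigl[F_{k+1}(u)+f_u(h)e_{k,1}(w,u)+(1-f_u(h))e_{k,0}(w,u)\bigr].
\end{align*}
Expanding the squares shows that $F_k$ is an expression with $O(n)$ more terms than $F_{k+1}$. It is nonnegative everywhere.

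With new variables $\tau_k$, put $G_0=\frac12$ and $G_{k+1}=\tau_k(2G_k-\tau_k)$.
For $k\ge1$ this is an expression with $k+1$ terms, and by induction its maximum is $2^{-2^k}$.
Define $F=G_{3\ell}-F_0-(2y-1)^2$, and let $\eta=2^{-8^\ell}$.

Given a solution, take the labelled tree as a model, with $h=c$ at child $c$.
At a node of depth $k$, and at its two children, let $\pi_{i_k}$ be uniform on those children.
Let $\pi_o$ be the point mass at the root, and let each remaining distribution be the point mass at its own world.
This is a belief model, and for suitable $\tau_k$ we have $F=\eta$ at the root.

Conversely, suppose $F>0$ at some world, so that $F_0+(2y-1)^2<\eta$ there.
If $F_k(w)\le\eta'\le\frac14$, then $h$ and $1-h$ both have mean at least $\frac14$ under $\pi_{i_k}(w)$.
So for each $c$ some $u$ has $F_{k+1}(u)+e_{k,c}(w,u)\le4\eta'$.
Iterating gives a labelling of the tree in which every residual is at most $\delta=4^n\sqrt\eta$ in absolute value.

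Round $s$ at depth $n$ to obtain bits $s_i$.
At each leaf, the variables $x_l,s,t_l$ are within $4^n\delta$ of their exact values.
A formula without modalities is Lipschitz in the maximum norm, with constant at most its length.
Hence $2y-1$ at the leaf $(i,j)$ is within $O(\ell4^n\delta)$ of $(s_iM(i,j)-T(i,j))\rho^j$.
The root value of $y$ is within $2n\delta$ of the mean of the leaf values.
Thus $|\sum_jd_j\rho^j|=O(\ell\,64^n\sqrt\eta)<2^{-4^n}$, and by (\ref{eq:gap}) all the $d_j$ vanish.\qed
\end{proof}

\begin{theorem}\label{thm:free}
Over all models, and over belief models, validity of comparisons is in EXPSPACE. In both cases it is coNEXP-hard, even with no conditioning.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:small}, failure of a comparison is expressed by an existential sentence about the reals of exponential length.
Such sentences are decidable in space polynomial in their length \cite{Canny}.
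Hardness follows from Lemmas~\ref{lem:hard} and~\ref{lem:sum}, with $\chi$ a new variable.\qed
\end{proof}

\section{Comparison with a common prior}

We now construct a polynomial whose zeros describe the moves of a machine, and which is positive only near a point that represents halting.
A halting run will give a ladder with positive expectation.
If the machine does not halt, we must exclude every coherent pair, including those that follow the moves backwards or only approximately.
We do so with two fair bets, whose stakes measure the distance to the non-halting configurations.

\subsection{A machine with one real register}

Fix a recursively enumerable set $S\subseteq\mathbb N$.
There is a deterministic two-counter machine which, started on $(2^m,0)$, halts if and only if $m\in S$ \cite{Minsky}.
An instruction at state $q$ either increments a counter and goes to $q'$, or tests a counter.
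A test goes to $q''$ if the counter is zero, and otherwise decrements it and goes to $q'$.
We may assume that $q'\ne q$ in increments, and that the machine halts only with empty counters.

Encode the counters $(n_1,n_2)$ by $u=1/N$, where $N=11\cdot2^{n_1}3^{n_2}$.
A {\em move} $e$ has a source state $\src(e)$, a different target state $\tgt(e)$, a guard $[l_e,r_e]$ and a map $\varphi_e$.
It applies when $u$ lies in the guard, and replaces $u$ by $\varphi_e(u)$.
The moves are listed below. Here $k\in\{2,3\}$ is the prime of the counter concerned, and $\sStart$, $\sEnd$ and $(q,j)$, for $j\in\mathbb Z/k\mathbb Z$, are new states.
$$
\begin{array}{l|l|l|l}
 &\ \text{states}&\ \text{guard}&\ \varphi_e(u)\\\hline
\mIn&\ \sStart\to\text{initial state}&\ [0,1/11]&\ u\\
\mOut&\ \text{halting state}\to\sEnd&\ [0,1/11]&\ u\\
\text{increment}\ &\ q\to q'&\ [0,1/11]&\ u/k\\
\text{test}&\ q\to(q,10)&\ [0,1/11]&\ u/(1-u^2)\\
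 &\ (q,j)\to(q,j+1)&\ [0,2/21]&\ u/(1-u)\\
 &\ (q,0)\to q'&\ [1/10,10/99]\ &\ k(10-1/u)\\
 &\ (q,j)\to q''\quad(j\ne0)\ &\ [1/10,10/99]&\ 10-1/u
\end{array}
$$

\begin{lemma}\label{lem:run}
Let $t=1/(11\cdot2^{2^m})$. If $m\in S$, the run from $(\sStart,t)$ reaches $(\sEnd,1/11)$. Otherwise it is infinite.
\end{lemma}
\begin{proof}
Only tests need checking.
The first move of a test changes $1/u$ from $N$ to $N-1/N$.
The second subtracts $1$ from $1/u$ as long as $1/u\ge10.5$, so it is applied $N-10$ times.
Then $1/u=10-1/N\in[9.9,10]$ and $j\equiv N\pmod k$.
The last move produces $k/N$ and goes to $q'$ if $k$ divides $N$. Otherwise it restores $1/N$ and goes to $q''$.\qed
\end{proof}

Every guard and its image lie in $[0,\frac3{10}]$.
Put $\sigma=1/500$.
Each $\varphi_e$ has no pole and has positive derivative on $[l_e-\sigma,l_e+\frac12]$, so we may fix $\Lambda\ge1$ with $1/\Lambda\le\varphi_e'\le\Lambda$ there.

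Widen every guard by $\sigma$ on both sides.
Since $\frac1{10}-\frac2{21}>2\sigma$, the widened machine is still deterministic.
Let $\Gamma_s$ be the set of reals $u$ such that it never reaches $\sEnd$ from $(s,u)$, whether by running forever or by getting stuck. Define
$$D_s(u)=\min\{1,\operatorname{dist}(u,\Gamma_s)\}.$$
Each $D_s$ is $1$-Lipschitz, and $D_{\sEnd}=1$ because $\Gamma_{\sEnd}$ is empty.

\begin{lemma}\label{lem:dist}
There is $L\ge1$ with the following property.
Let $e$ be a move from $s$ to $s'$, let $u\in[l_e,l_e+\frac12]$ and $v\le\varphi_e(r_e)$, and put $\rho=|\varphi_e(u)-v|$. Then
$$D_s(u)\le L(D_{s'}(v)+\rho)\qquad\text{and}\qquad D_{s'}(v)\le L(D_s(u)+\rho).$$
\end{lemma}
\begin{proof}
A point of the widened guard lies in $\Gamma_s$ exactly when its image lies in $\Gamma_{s'}$.
Put $\bar u=\min(u,r_e)$ and $\bar v=\varphi_e(\bar u)$.
If $D_s(\bar u)<\sigma$, mapping nearby points of $\Gamma_s$ forward gives $D_{s'}(\bar v)\le\Lambda D_s(\bar u)$.
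The image of the widened guard contains all points within $\sigma/\Lambda$ of $\bar v$.
So if $D_{s'}(\bar v)<\sigma/\Lambda$, mapping backward gives $D_s(\bar u)\le\Lambda D_{s'}(\bar v)$.
Both quantities are at most $1$, so in all cases each is at most $\Lambda/\sigma$ times the other.

Since $v\le\varphi_e(r_e)$ and $\varphi_e$ increases, we have $|\bar v-v|\le\rho$ and $|u-\bar u|\le\Lambda\rho$.
The Lipschitz property now gives the claim with $L=2\Lambda^2/\sigma$.\qed
\end{proof}

\subsection{Drawing the machine in the unit square}

Number the moves $1,\dots,n$ and put $\gamma=1/(2L^2)$.
Choose a rational $\delta>0$ so small that $(5n+2)\delta\le\gamma/(1+\gamma)$.
Define the disjoint intervals
$$I_0=[0,2\delta],\qquad I_e=[(5e-2)\delta,(5e+2)\delta],\qquad J_e=\{1-x:x\in I_e\}\quad(1\le e\le n).$$
On the intervals $I$ we have $x\le\frac13$ and $x/(1-x)\le\gamma$. On the intervals $J$ we have $y\ge\frac23$ and $(1-y)/y\le\gamma$.

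An opinion $x\in I_e$ will encode the register before move $e$, and an opinion $y\in J_e$ will encode it afterwards.
The codes are
$$u_e(x)=l_e+\psi\Bigl(\frac x\delta-5e\Bigr),\qquad v_e(y)=\varphi_e(r_e)-\psi\Bigl(\frac{1-y}\delta-5e\Bigr),$$
where $\psi(\xi)=\xi^2/(2+2\xi^2)$.
The function $\psi$ has range $[0,\frac12)$, and $\psi(\xi)\le\frac3{10}$ implies $|\xi|<2$.
The two codes fold in opposite directions, and this will confine the algebraic curve of each move to its own box.

For a parameter $t\in[0,1/11]$, attach a {\em penalty} $g$ to each of the following boxes.
There is a link box whenever $\tgt(e)=\src(e')$.
$$
\begin{array}{l|l|l}
 &\ \text{box}&\ g(x,y)\\\hline
\text{move}&\ I_e\times J_e&\ (\varphi_e(u_e(x))-v_e(y))^2\\
\text{link}&\ I_{e'}\times J_e&\ (u_{e'}(x)-v_e(y))^2\\
\text{start}&\ I_{\mIn}\times[0,\frac12]&\ y+(u_{\mIn}(x)-t)^2\\
\text{lower corner}\ &\ I_0\times[0,\frac12]&\ 2x+y\\
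\text{upper corner}&\ [\frac12,1]\times[1-2\delta,1]\ &\ 2-x-y
\end{array}
$$
The {\em reward box} is $I_0\times J_{\mOut}$, and $y^*$ denotes the midpoint of $J_{\mOut}$.
All these boxes are disjoint, since no move has the same source and target.

\begin{lemma}\label{lem:poly}
There is a polynomial $p_t(x,y)\in\mathbb Q[t,x,y]$, quadratic in $t$, such that for all $t\in[0,1/11]$ the following hold on the unit square.
\begin{enumerate}
\item $p_t$ vanishes wherever a penalty vanishes, and $p_t(0,y^*)>0$.
\item $p_t\le-g$ on the box of each penalty $g$.
\item $p_t\le\frac12$ on the reward box, and $p_t\le-1$ outside all the boxes.
\end{enumerate}
\end{lemma}
\begin{proof}
Each penalty is nonnegative on the square.
We claim that it vanishes only in the interior of its box, relative to the square.
At a zero of a move penalty, $\varphi_e(u_e(x))=v_e(y)\le\varphi_e(r_e)$.
So $u_e(x)$ is in the guard and $v_e(y)$ is in its image, and both values of $\psi$ are at most $\frac3{10}$.
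At a zero of a link penalty, the two values of $\psi$ add up to $\varphi_e(r_e)-l_{e'}\le\frac3{10}$.
At a zero of the start penalty, $y=0$ and $\psi=t$.
The corners are clear.
Likewise $R=x+(y-y^*)^2$ vanishes only at $(0,y^*)$, in the relative interior of the reward box.

The penalties are rational functions whose denominators can be taken positive and free of $t$.
Let $Q$ be the product of their numerators.
By compactness and disjointness of the boxes, there is a rational $c>0$, independent of $t$, such that $Q\ge cg$ on the box of each penalty $g$, $Q\ge c$ outside the penalty boxes, and $R\ge c$ outside the reward box.
Choose a rational $\varepsilon>0$ with $\varepsilon\le c/2$ and $\varepsilon Q\le c^2/4$ throughout.
Then $p_t=2c^{-2}Q\cdot(\varepsilon-R)$ is at most $-Q/c$ outside the reward box and at most $\frac12$ inside it.
It has all the stated properties.\qed
\end{proof}

\subsection{Undecidability}

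In the next two lemmas, $t=1/(11\cdot2^{2^m})$.

\begin{lemma}\label{lem:yes}
If $m\in S$, then for every $\theta\in(0,1)$ some finite common prior model gives a coherent pair with prior $\theta$ and $\Ex\,p_t(X,Y)>0$.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_h$ be the moves of the run in Lemma~\ref{lem:run}.
Choose $x_j\in I_{e_j}$ and $y_j\in J_{e_j}$ so that $u_{e_j}(x_j)$ and $v_{e_j}(y_j)$ are the register values before and after the $j$th move.
The final value is $1/11$, so $y_h=y^*$.

Form a ladder $w_0,\dots,w_{2h}$ with $z$ true exactly at the odd worlds, and with weights satisfying
$$\frac{\mu(w_{2j-1})}{\mu(w_{2j-2})}=\frac{x_j}{1-x_j},\qquad\frac{\mu(w_{2j})}{\mu(w_{2j-1})}=\frac{1-y_j}{y_j}.$$
The successive values of $(X,Y)$ are
$$(x_1,0),\ (x_1,y_1),\ (x_2,y_1),\ \dots,\ (x_h,y_h),\ (0,y^*).$$
All but the last are zeros of the start, move or link penalties. Hence $\Ex\,p_t(X,Y)>0$.

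Now add two worlds that are singleton cells for both agents, with $z$ true at one and false at the other.
They contribute $p_t(1,1)=p_t(0,0)=0$.
If the ladder is given a small enough total weight, their weights can be chosen to make the prior $\theta$.\qed
\end{proof}

\begin{lemma}\label{lem:no}
If $m\notin S$, then $\Ex\,p_t(X,Y)\le0$ for every coherent pair.
\end{lemma}
\begin{proof}
Put $U(x)=D_{\src(e)}(u_e(x))^2$ on $I_e$, and $V(y)=D_{\tgt(e)}(v_e(y))^2$ on $J_e$.
Let $U=1$ on $I_0$, and let $U$ and $V$ vanish elsewhere.
For $\zeta\in\{0,1\}$ define
$$B(\zeta,x,y)=\frac{U(x)}{1-x}\,(\zeta-x)-\frac{V(y)}{y}\,(\zeta-y),$$
where a quotient with numerator $0$ is read as $0$.
Both quotients are bounded Borel functions. As $X$ and $Y$ are conditional probabilities of $A$, it follows that $\Ex\,B(1_A,X,Y)=0$.
So it suffices to show that $p_t\le B$ everywhere. We have
$$B(1,x,y)=U-\frac{1-y}{y}V\ge U-\gamma V,\qquad B(0,x,y)=V-\frac{x}{1-x}U\ge V-\gamma U.$$
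We compare these with the bounds of Lemma~\ref{lem:poly}.
\begin{itemize}
\item On a move box, Lemma~\ref{lem:dist} gives $V\le2L^2(U+g)$ and $U\le2L^2(V+g)$.
On a link box the same inequalities follow from the Lipschitz property.
Since $2L^2\gamma=1$, we get $B\ge-g$.
\item On the start box, $V=0$.
The widened machine has the same infinite run from $(\sStart,t)$ as the original, so $D_{\sStart}(t)=0$.
Thus $U\le(u_{\mIn}(x)-t)^2\le g$, and $B\ge-g$.
\item On the lower corner, $U=1$ and $V=0$, so $B\ge-x/(1-x)\ge-2x\ge-g$.
On the upper corner, $B=0$.
\item On the reward box, $U=V=1$, so $B\ge1-\gamma\ge\frac12$.
\item Everywhere else, $B\ge-\gamma\ge-1$.\qed
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:main}
For every recursively enumerable $S\subseteq\mathbb N$ there are $q_0,q_1,q_2\in\mathbb Z[x,y]$ with the following property.
Given $m$, put $N=11\cdot2^{2^m}$ and $p=N^2q_0+Nq_1+q_2$. Then $p(0,0)=p(1,1)=0$, and:
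\begin{enumerate}
\item if $m\notin S$, then $\Ex\,p(X,Y)\le0$ for every coherent pair;
\item if $m\in S$, then for every $\theta\in(0,1)$ some finite coherent pair with prior $\theta$ has $\Ex\,p(X,Y)>0$.
\end{enumerate}
In particular, there is a constant $d$ for which it is undecidable whether an integer polynomial of degree at most $d$ has nonpositive expectation on all coherent pairs.
\end{theorem}
\begin{proof}
Write a positive integer multiple of $p_t$ as $q_0+tq_1+t^2q_2$, and apply Lemmas~\ref{lem:yes} and~\ref{lem:no} with $t=1/N$.
For the last claim, let $S$ be the halting set.\qed
\end{proof}

\begin{corollary}\label{cor:mac}
Over common prior models, and over finite common prior models, validity of comparisons is $\Pi^0_1$-hard.
This holds for formulae with one variable, the agents $a,b,o$, modal depth two and no conditioning.
Hence no proof system with a recursively enumerable set of theorems is sound and complete for these comparisons.
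\end{corollary}
\begin{proof}
Let $S$ be the halting set and write $p=\sum c_{jk}x^jy^k$.
Apply Lemma~\ref{lem:sum} to $\sum c_{jk}E_o((E_az)^j(E_bz)^k)$, with $\chi=E_oz$.
In a common prior model, $P_w(\alpha)-P_w(\beta)=\lambda^K\Ex\,p(X,Y)$.
If $m\notin S$ this is never positive.
If $m\in S$ it is positive in the model of Lemma~\ref{lem:yes} with $\theta=\frac12$.\qed
\end{proof}

\subsection{Conditioning and approximation}

The positive expectation in Lemma~\ref{lem:yes} may be extremely small.
Conditioning can magnify it, because it compares rare events with one another.
However, a formula cannot vanish along the curves used above without vanishing throughout the square, so we need a different simulation.
It keeps lower and upper bounds on each counter and checks only inequalities.

Fix a deterministic two-counter machine, started on empty counters.
Its moves are now its increments, the two branches of its tests (decrement and zero), and the moves $\mIn$ and $\mOut$ as before.
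Give each agent $i\in\{a,b\}$ private variables $c_s$, for all states $s$, and $z_k^-,z_k^+$, for $k=0,1,2$.
A capital letter denotes $E_i$ of the corresponding variable of $i$.
A primed capital denotes the same for the other agent $i'$.
Register $0$ holds a unit and is changed by no instruction.

Take also a {\em label} variable $g_{e,i}$ for each move and agent, and put $O_i=\bigvee_eg_{e,i}$.
If $e$ leads from $s$ to $s'$, the label $g_{e,i}$ carries these inequalities.
\begin{enumerate}
\item[(a)] $C_q<C_s$ for all $q\ne s$, and $C'_q<C'_{s'}$ for all $q\ne s'$.
\item[(b)] If $e\ne\mIn$, then $E_iO_i<E_iO_{i'}$.
\item[(c)] If $e=\mIn$, then $Z_k'^-<Z_0^+$ and $Z_0^+<Z_k'^+$ for each $k$. Otherwise, for each $k$:
$$
\begin{array}{l@{\qquad}l@{\qquad}l}
k\text{ unchanged:}&Z_k'^-<Z_k^-,&Z_k^+<Z_k'^+;\\
k\text{ incremented:}&Z_k'^-<Z_k^-Z_0^-,&Z_k^+Z_0^+<Z_k'^+;\\
k\text{ decremented:}&Z_k'^-Z_0'^+<Z_k^-,&Z_k^+<Z_k'^+Z_0'^-.
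\end{array}
$$
A decrement of $k$ also carries $Z_k^+<Z_0^-$, and a zero branch carries $(Z_0^+)^2<Z_k^-$.
\end{enumerate}
In each inequality $\phi<\phi'$ of a label $g$, the right side is a product of expectations of a single agent $j$. Its {\em test} is the formula
$$\lnot\cond{\bot}{g}_j\land\cond{g}{\ite{g}{\phi}{\phi'}}_j.$$
Let $\kappa$ be the number of tests, let $\err$ be their disjunction, and let $\done=g_{\mOut,a}\lor g_{\mOut,b}$.
We write $\Ex$ for the mean value under $\mu$.

\begin{lemma}\label{lem:flow}
If the machine does not halt, then $\Ex\,\done\le6\kappa\,\Ex\,\err$ in every common prior model whose labels take only the values $0,1$ on the support of $\mu$.
\end{lemma}
\begin{proof}
Call a world {\em bad} if some label is $1$ there and one of its inequalities fails. Let $\beta$ be the mass of the bad worlds.
Fix a test and a $j$-cell, and let $\eta$ be the conditional probability, in that cell, that $g=1$ and $\phi\ge\phi'$.
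The value of $\phi'$ is constant on the cell.
If $\eta>0$, the test has value $1$ when $\phi'=0$. When $\phi'>0$ it has value
$$\frac{E_j(g\phi)}{E_j(g\phi)+\phi'E_j\lnot g}\ge\frac{\eta}{\eta+1}\ge\frac\eta2.$$
Averaging over cells and summing over tests gives $\beta\le2\kappa\,\Ex\,\err$.

Say that a cell is in state $s$ if $C_s$ is strictly the largest of its values $C_q$.
It {\em represents} $(s,n_1,n_2)$ if, in addition, some $\epsilon\in(0,1)$ satisfies $Z_k^-\le\epsilon^{n_k+1}\le Z_k^+$ for all $k$, where $n_0=0$.
Let $\mathcal R$ consist of the cells of $a$ and $b$ that are in state $\sStart$ or represent a configuration of the run.

Regard a world $w$ with $O_i=1$ as an arc of weight $\mu(w)$ from its $i$-cell to its $i'$-cell.
A world gives at most two arcs, so the bad arcs weigh at most $2\beta$.
Every good arc from $\mathcal R$ ends in $\mathcal R$.
Indeed, for the move $\mIn$ we may take $\epsilon=Z_0^+$.
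For other moves we keep $\epsilon$. The last two inequalities in (c) force $n_k\ge1$ and $n_k=0$ respectively, and the others show that the next configuration is represented.

For a cell $K\notin\mathcal R$, let $\Delta(K)$ be its incoming weight minus its good outgoing weight.
A good arc from $K$ is not labelled $\mIn$, so (b) gives $\Delta(K)\ge0$.
In $\sum_{K\notin\mathcal R}\Delta(K)$, every good incoming arc is cancelled, because it also starts outside $\mathcal R$.
The sum is therefore at most $2\beta$.
Cells in state $\sEnd$ lie outside $\mathcal R$ and have no good outgoing arcs, and each good world with $\done=1$ gives an arc into such a cell.
These worlds thus weigh at most $2\beta$, and $\Ex\,\done\le3\beta$.\qed
\end{proof}

\begin{lemma}\label{lem:sharp}
If the machine halts, there are finite common prior models, with labels in $\{0,1\}$ and $\Ex\,\done>0$, in which $\Ex\,\err/\Ex\,\done$ is arbitrarily small.
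\end{lemma}
\begin{proof}
Let the run have moves $e_1=\mIn,\dots,e_h=\mOut$.
Take a ladder $w_0,\dots,w_{h+1}$ with cells $K_j=\{w_j,w_{j+1}\}$, and with weights $\mu_j$ proportional to $H^{3^{h+1-j}}$, where $H>1$.
For $1\le j\le h$, give $w_j$ the single label $g_{e_j,i}$, where $i$ owns $K_{j-1}$. The end worlds have no label.
Then $\Ex\,\done=\mu_h$.

The private variables of each owner are constant on $K_j$, and depend on $\epsilon\in(0,1)$.
On $K_0$ put $c_{\sStart}=1$ and give the others the value $\epsilon$.
For $j\ge1$, let $(s,n_1,n_2)$ be the configuration after $j$ moves and let $\sigma_j=3^{j-h-2}$.
On $K_j$ put $c_s=1$, $c_q=\epsilon$ for $q\ne s$, and
$$z_0^{\pm}=\epsilon^{1\mp\sigma_j/2},\qquad z_k^{\pm}=\epsilon^{n_k+1\mp\sigma_j}\quad(k=1,2).$$
We have $\sigma_{j+1}=3\sigma_j$ and $\sigma_h=\frac19$.
So in each inequality $\phi<\phi'$ of type (a) or (c) at a labelled world, the left side has the strictly larger exponent, and $\phi/\phi'\to0$ as $\epsilon\to0$.

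A test vanishes on cells that do not contain its label.
Any other cell contains one world $w$ with that label and one world $w'$ without it.
The test is then at most $\mu(w)\phi/(\mu(w')\phi')$, evaluated at $w$.
For fixed $H$, the tests of types (a) and (c) therefore tend to $0$ with $\epsilon$.
Those of type (b) contribute to $\Ex\,\err$ at most
$$\sum_{j=2}^h(\mu_{j-1}+\mu_j)\Bigl(\frac{\mu_j}{\mu_{j-1}}\Bigr)^2\le\sum_{j=2}^h\frac{2\mu_j^2}{\mu_{j-1}}\le\frac{2h\mu_h}{H}.$$
Take $H$ large and then $\epsilon$ small.\qed
\end{proof}

\begin{theorem}\label{thm:gap}
From a two-counter machine and a rational $\eta>0$ one can compute a formula $\alpha$, with agents $a,b,o$ and modal depth three, whose supremum over common prior models is $1$ if the machine halts on empty counters, and at most $\eta$ otherwise.
Hence no algorithm approximates these suprema to within any fixed error below $\frac12$.
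\end{theorem}
\begin{proof}
With $g$ ranging over the labels, put
$$\alpha_0=\bigwedge_g\cond{\bot}{g\land\lnot g}_o\ \land\ \lnot\cond{\bot}{\done}_o\ \land\ \cond{\done\land\lnot\err}{\done\lor\err}_o.$$
Its value is $0$ unless the labels are in $\{0,1\}$ on the support of $\mu$ and $\Ex\,\done>0$.
In that case its value is $1-\Ex\,\err/\Ex(\done\lor\err)$, and
$$\Ex\,\done\le\Ex(\done\lor\err)\le\Ex\,\done+\Ex\,\err.$$
If the machine halts, the supremum is $1$ by Lemma~\ref{lem:sharp}.
Otherwise it is at most $1-1/(6\kappa+1)$ by Lemma~\ref{lem:flow}.
Let $\alpha$ be the conjunction of sufficiently many copies of $\alpha_0$.\qed
\end{proof}

\section{Case Study}

We apply Theorem~\ref{thm:main} to a game of persuasion \cite{KG,ABST}.
A dealer tosses a hidden coin whose bias $\theta\in(0,1)$ is a fixed, known rational.
She commits in advance to a random rule for sending a private signal to each of two players.
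They form opinions $X$ and $Y$ of the event of heads, and she receives $p(X,Y)$.
The laws she can produce are exactly those of coherent pairs with prior $\theta$.
Showing the coin to both players earns $\theta p(1,1)+(1-\theta)p(0,0)$.

With one player, two signals suffice for an optimal rule \cite{KG}, so for polynomial payoffs the problem is decidable by real quantifier elimination.
A second player changes this.

\begin{corollary}
There is a constant $d$ such that, for integer polynomial payoffs of degree at most $d$:
\begin{enumerate}
\item deciding whether showing the coin is optimal is $\Pi^0_1$-complete;
\item when it is not optimal, no computable function of $p$ bounds the number of signals needed to improve on it.
\end{enumerate}
Moreover, the set of moment vectors $(\Ex X^jY^k)_{j+k\le d}$ of coherent pairs with prior $\theta$ is not semialgebraic.
\end{corollary}
\begin{proof}
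Hardness is Theorem~\ref{thm:main} for the halting set $S$.
Given any rule, telling the players only $\lfloor nX\rfloor$ and $\lfloor nY\rfloor$ moves each opinion by at most $1/n$.
So if any rule improves on showing the coin, one with finitely many signals does.
For a given number of signals this is decidable by real quantifier elimination.
That proves membership in $\Pi^0_1$, and shows that a computable bound would decide $S$.

If the moment set were semialgebraic, the reals $t$ for which $q_0+tq_1+t^2q_2$ always has nonpositive expectation would form a finite union of intervals.
Then $S$ would be finite or cofinite.\qed
\end{proof}

The rounding argument also shows that the dealer's optimal payoff can be computed to any given precision.
For this game it is the exact comparison that is undecidable, whereas Theorem~\ref{thm:gap} excludes approximation for formulae with conditioning.

\section{Conclusion}

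Comparison of aleatoric formulae is decidable over belief models.
It becomes undecidable when the observer's distribution is required to be a common prior, already for polynomials of bounded degree in two opinions of one event.
Any effective calculus for such comparisons must be incomplete or confined to a fragment.

Three questions remain.
We have not closed the gap between coNEXP and EXPSPACE in Theorem~\ref{thm:free}.
The degree $d$ comes from a universal machine, and we do not know the least degree at which undecidability begins.
Finally, our reductions concern inequalities, and they do not settle whether equivalence of formulae is decidable over common prior models.

\end{document}
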